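\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathcal G}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A fixed linear filter can be frugally optimal\\ across a continuum of actuator gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Significance.}
An agent that pays for information has many equally good ways of being imperfect, and this freedom has been proposed as a source of robustness. We ask how far it extends for linear agents in linear--Gaussian worlds, judged at equilibrium. An agent with a long enough memory can be exactly optimal over a whole range of actuator strengths, without being told the strength and without changing a parameter. For unstable tasks with one actuator and expensive information, the only limit on this range is stability. In unstable scalar tasks with expensive information, the effect disappears if the dynamics are unknown as well.

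\begin{abstract}
Olivos-Castillo, Schrater and Pitkow found that charging a linear--quadratic--Gaussian agent for the information in its beliefs produces a family of equally good strategies, some of which tolerate model errors better than others. We show how far this tolerance can be improved when their exponential filter is replaced by a general linear time-invariant filter. We keep their equilibrium loss, which charges for the output of the filter and not for its internal memory, and we compare with the best linear strategy that knows the world. First, at all but finitely many actuator gains where an optimal strategy is lossy in every direction and uses every actuator, one noise-free filter with unbounded memory is exactly optimal on a whole neighborhood of gains. Second, for controllable unstable single-input tasks at sufficiently high information prices, one filter is optimal on $[g_-,g_+]$ if and only if $g_+/g_-<(M+1)^2/(M-1)^2$, where $M$ is the product of the moduli of the unstable eigenvalues. Exponential filters can be worse by an arbitrarily large factor. Third, in unstable scalar tasks at high prices, no fixed linear filter is optimal on an open set of gains and dynamics. The positive results follow from a covariance assignment theorem for a continuum of plants. The last result follows from a differential inequality obeyed by every fixed linear strategy in a scalar task.
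\end{abstract}

\noindent\textbf{Keywords:} control $|$ information cost $|$ robustness $|$ covariance assignment

\bigskip

No agent knows its own body exactly. Muscles tire, batteries drain and payloads change, so the same command produces different movements on different days. A Bayes-optimal agent has little room to accommodate this, because its filter must predict the consequences of its actions correctly. Olivos-Castillo, Schrater and Pitkow \cite{OSP} showed that more room appears once information has a price. Beyond a phase transition, their agents leave some uncertainty unresolved, and the optimal strategies form a family indexed by an orthogonal matrix. They proposed using this family to meet further goals at no cost. In a simulated drone, they found that some members are less sensitive than others to changes in motor responsiveness. This raises a quantitative question: how much robustness can be obtained for free?

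Earlier theories address parts of this question. Information-constrained linear control \cite{SRM,FT,TEM} optimizes for a known plant. Covariance assignment \cite{HS} describes the controllers that give one plant a prescribed covariance, and it too involves a free orthogonal matrix. Robust versions impose covariance constraints over a finite horizon under uncertain disturbances or parameters \cite{KLN,KT}. Tannenbaum and Khargonekar \cite{Tan,KhT} determined the largest range of gains that one linear controller can stabilize, and simultaneous stabilization remains an active subject \cite{CL}. Robust regret methods compute controllers that come close to a clairvoyant benchmark, defined either on the nominal plant \cite{LS} or on sampled plants \cite{Mar}. We know of no earlier result in which one linear controller matches a freely prescribed covariance, or an information-priced optimum, at every point of an interval of plants.

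Here we prove such a result and establish its limits. First, one fixed filter can reproduce any continuous schedule of equilibrium covariances that is consistent with the dynamics and strictly exceeds the schedule of some stabilizing controller. Fully lossy inference supplies this slack, and so typically permits exact optimality on an interval of gains. Second, for unstable single-input tasks with expensive information, the interval can be as wide as the classical stability limit allows, whereas the exponential filters of \cite{OSP} can lose an unbounded factor. Third, in unstable scalar tasks with expensive information, no linear filter can absorb errors in the gain and the dynamics together.

\section*{Results}

\subsection*{Control when the actuators are uncertain}

We use the model of \cite{OSP}, with an unknown constant gain $g>0$ on the actuators:
\[
s_t=Ds_{t-1}+gEa_{t-1}+w_{t-1},\qquad o_t=s_t+v_t,\qquad s_0=0 .
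\]
Here $s_t\in\mathbb R^n$ and $a_t\in\mathbb R^m$, and $w,v$ are independent white Gaussian noises with covariances $Q,R$. Throughout, $(D,E)$ is controllable, and $Q$, $R$ and the penalties $C_s,C_a$ are positive definite. The gain lies in $\G=[g_-,g_+]\subset(0,\infty)$, and $\kappa=g_+/g_-$.

A \emph{strategy} is a sequence $K=(K_0,K_1,\dots)$ of real $m\times n$ matrices. It forms a belief by filtering the observations, and acts on that belief:
\[
a_t=b_t=\sum_{i=0}^{t}K_i\,o_{t-i}.
\]
Strategies are thus linear, time-invariant and noise-free. The \emph{exponential filters} $a_t=\Phi a_{t-1}+\Psi o_t$ of \cite{OSP} are the case $K_i=\Phi^i\Psi$.

The covariance of $(s_t,a_t)$ is nondecreasing in $t$. We write $\Sigma_K(g)$ for its limit and call the function $g\mapsto\Sigma_K(g)$ the \emph{profile} of $K$. The equilibrium loss of \cite{OSP} is
\begin{equation}\label{loss}
\ell(\Sigma)=\Tr(C_s\Sigma_s)+\Tr(C_a\Sigma_a)+c\ln\frac{\det\Sigma_s}{\det\Sigma_{s|a}},
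\qquad c=\frac{C_b}{2\ln 2},
\end{equation}
where $\Sigma_{s|a}=\Sigma_s-\Sigma_{sa}\Sigma_a^+\Sigma_{as}$. The last term is the price $C_b>0$ times the number of bits that the belief holds about the state. Put $J_K(g)=\ell(\Sigma_K(g))$, with $J_K(g)=\infty$ if the covariance diverges. Our benchmark is
\[
J^*(g)=\inf_K J_K(g),
\]
the loss of an agent that is told $g$ and redesigns its entire filter. We call $J_K(g)-J^*(g)$ the \emph{regret}, and say that $K$ is \emph{optimal at $g$} if the regret is zero.

Every finite equilibrium covariance is \emph{consistent} with the dynamics, meaning that
\begin{equation}\label{cons}
\Sigma_s=[D\ \ gE]\,\Sigma\,[D\ \ gE]^\top+Q .
\end{equation}
It also satisfies $\Sigma\succeq\diag(P,0)$, where $P$ is the steady-state posterior covariance of the Kalman filter, which does not depend on $g$. We call a covariance, or a strategy producing it, \emph{fully lossy} if $\Sigma\succ\diag(P,0)$. Equivalently, $\Sigma_a\succ0$ and $\Sigma_{s|a}\succ P$. The agent then uses every action direction, and leaves avoidable uncertainty in every state direction.

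\subsection*{Slack can be spent world by world}

A strategy has \emph{finite order} if a finite-dimensional linear recursion implements it. It \emph{stabilizes $\G$} if the closed loop is exponentially stable at every gain in $\G$.

\begin{theorem}\label{shape}
Let $K^0$ be a finite-order strategy that stabilizes $\G$. Let $\Sigma(g)$ be continuous in $g$, consistent, and such that $\Sigma(g)\succ\Sigma_{K^0}(g)$ for all $g\in\G$. Then there is one strategy $K$ with
\[
\Sigma_K(g)=\Sigma(g)\qquad\text{for every }g\in\G .
\]
Moreover, $\Sigma$ is a uniform limit of profiles of finite-order strategies that stabilize $\G$.
\end{theorem}

The target may even be nowhere differentiable, although the filter never changes. The construction places a weakly coupled oscillator in the loop. Feedback through the world shifts its frequency by an amount proportional to $g$, so each world rings at its own frequency. We then make the damping depend on frequency, which sets the amplitude of the ringing separately in each world.

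\subsection*{Optimal without adapting}

Theorem~\ref{shape} can only add variability, which never helps when information is free. A fully lossy optimum, however, already contains variability that the agent could have removed. That surplus can be tailored to each world.

\begin{theorem}\label{local}
Fix any dimensions $n,m$, any task and any price. For all but finitely many of the gains $g_0$ at which some optimal strategy is fully lossy, there is one strategy that is optimal at every gain in a neighborhood of $g_0$.
\end{theorem}

Lossless inference cannot behave this way. Suppose a strategy applies an invertible matrix $L$ to the steady-state Kalman estimate. Then $K_0=L\beta$ and $K_1=L(I-\beta)(D+gEL)\beta$, where $\beta$ is the Kalman gain. Both $\beta$ and $I-\beta$ are invertible and independent of $g$. These two coefficients therefore determine $g$, and no strategy has this form at two different gains.

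\subsection*{What can be stabilized can be optimized}

Let $\lambda_i$ be the eigenvalues of $D$, and put $M=\prod_i\max(1,|\lambda_i|)$. The number $\log_2M$ is the classical minimum data rate for stabilization \cite{NE}. It also determines exactly how far free robustness extends.

\begin{theorem}\label{global}
Let $m=1$, $M>1$ and $g_-<g_+$. If
\begin{equation}\label{margin}
\frac{g_+}{g_-}<\Big(\frac{M+1}{M-1}\Big)^2,
\end{equation}
then for every sufficiently large price $C_b$ there is one strategy that is optimal at every $g\in\G$. If \eqref{margin} fails, then at any price every strategy has infinite loss at some $g\in\G$.
\end{theorem}

The right side of \eqref{margin} is the maximal gain margin of \cite{Tan,KhT}, and the second statement is their bound, adapted to our class of strategies. The new assertion is the first: exact optimality is available on every interval that can be stabilized at all. The theorem allows any state dimension, any sensor noise and eigenvalues on the unit circle, so it covers a linearized cart pole.

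In Theorems~\ref{local} and~\ref{global}, finite-order stabilizing strategies achieve uniformly small regret, by the last part of Theorem~\ref{shape}.

\subsection*{Short memories pay for mismatch}

No choice among exponential filters has the same effect, even if we look outside the optimal family.

\begin{theorem}\label{gap}
Let $n=m=1$, $E=1$ and $D>1$. Then
\[
\liminf_{C_b\to\infty}\ \inf_{K\ \mathrm{exponential}}\ \max_{g\in\{g_-,g_+\}}\frac{J_K(g)}{J^*(g)}
\ \ge\ \frac{\ln\big(1+(D-1)\sqrt\kappa/2\big)}{2\ln D}.
\]
\end{theorem}

For fixed $\kappa$, the bound tends to $\sqrt\kappa/4$ as $D\downarrow1$, and \eqref{margin} eventually holds. A general filter then has ratio exactly $1$ throughout $\G$. The improvement in worst-case loss ratio over the strategies of \cite{OSP} is therefore unbounded.

\subsection*{Two unknowns are one too many}

Now set $g=1$ and let both parameters of a scalar world be unknown, so that profiles and losses are functions of $(D,E)$. We show that every bounded profile satisfies, in the sense of distributions,
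\begin{equation}\label{pde}
\mathcal L\Sigma:=\partial_E^2\Sigma_s-2\,\partial_D\partial_E\Sigma_{sa}+\partial_D^2\Sigma_a\ \ge\ 0 .
\end{equation}
At high prices, the frugal optimum curves the opposite way.

\begin{theorem}\label{two}
Let $n=m=1$, and let $U\subset\{(D,E):D>1,\ E>0\}$ be a compact rectangle with nonempty interior. There is $\varepsilon_0>0$ such that, for every sufficiently large $C_b$, every strategy has regret at least $\varepsilon_0\sqrt{C_b}$ at some point of $U$.
\end{theorem}

In these worlds $J^*=C_b\log_2D+\Theta(\sqrt{C_b})$, and no strategy can avoid the first term. The regret is thus at least a fixed fraction of the part of the optimal loss that lies above this floor.

\section*{Discussion}

The orthogonal family of \cite{OSP} is a small part of the freedom that lossy inference creates. In the settings of Theorems~\ref{local} and~\ref{global}, the strategies that are optimal at one gain include a strategy that is optimal at the other gains too. No linear strategy can be less affected by a change of gain, in the sense of regret. Theorem~\ref{global} identifies the exact range of this effect for unstable single-input tasks at high prices, and Theorem~\ref{two} shows that it does not extend to arbitrary model errors. There is also a consequence for experiments. Equilibrium covariances that track a changing load optimally are not, by themselves, evidence that an agent has changed its strategy.

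Three restrictions matter. First, as in \cite{OSP}, the loss charges for the belief that drives the action. It does not charge for the memory used to compute that belief, and our exact strategies use unbounded memory. Second, the loss is evaluated at equilibrium. Our oscillators are lightly damped, so equilibrium may be approached slowly, and the loop may be fragile to errors other than the gain. The exact strategies have square-summable closed-loop responses, but we do not claim that these decay exponentially. Third, both the benchmark and the lower bounds concern linear time-invariant strategies. They do not cover nonlinear agents, such as those that learn the world's parameters. It remains open how much memory a given regret requires, and how much robustness survives when that memory is also priced.

\section*{Methods}

We first prove Theorem~\ref{shape}, then apply it to the frugal optimum, and finally prove the two scalar lower bounds. Standard facts about Kalman filters and Riccati equations are taken from \cite{AM}.

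\subsection*{Closed-loop responses}

Let $\zeta$ denote a one-step delay, and write $K(\zeta)=\sum_iK_i\zeta^i$ and $G(\zeta)=\zeta(I-\zeta D)^{-1}E$. With an auxiliary input $u$ added to the action, the loop is the identity of formal power series
\begin{equation}\label{loop}
\begin{pmatrix}I-\zeta D&-g\zeta E\\-K&I\end{pmatrix}
\begin{pmatrix}s\\a\end{pmatrix}
=\begin{pmatrix}\zeta w\\Kv+u\end{pmatrix}.
\end{equation}
Let $T_g$ and $Y_g$ be the responses of $(s,a)$ and of $o$ to the whitened noise $(Q^{-1/2}w,R^{-1/2}v)$. Let $X_g$ and $N_g$ be their responses to $u$. Thus
\[
X_g=\begin{pmatrix}gG\\I\end{pmatrix}(I-gKG)^{-1},\qquad N_g=gG(I-gKG)^{-1}.
\]
Write $\langle\cdot\rangle$ for the average over the unit circle, and $\|\cdot\|_p$ for the corresponding $L^p$ norm, using the Frobenius norm on matrices. The covariance is finite exactly when the coefficients of $T_g$ are square-summable, and then $\Sigma_K(g)=\langle T_gT_g^*\rangle$.

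Call $K$ \emph{regular} if it is rational and $T_g,X_g$ are finite and jointly continuous on $\G\times\{|\zeta|\le1\}$. By the usual criterion for internal stability, this says that $K$ has finite order and that its minimal realization stabilizes $\G$. Replacing $K$ by $K+F$ changes the responses to
\begin{equation}\label{update}
T_g+X_g(I-FN_g)^{-1}FY_g\qquad\text{and}\qquad X_g(I-FN_g)^{-1}.
\end{equation}
Let $\mathcal A$ be the class of functions that are analytic in the open unit disc, are continuous on its closure, and have real Taylor coefficients. Real polynomials are uniformly dense in $\mathcal A$.

In the next two lemmas, $\zeta_0=e^{i\omega_0}$ with $0<\omega_0<\pi$, the matrix $I-\zeta_0D$ is invertible, and
\[
q(\zeta)=(1-\bar\zeta_0\zeta)(1-\zeta_0\zeta).
\]
A real affine polynomial can take any complex value at $\zeta_0$. A real cubic can take any value and any derivative there.

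\subsection*{Opening the loop at one frequency}

\begin{lemma}\label{notch}
Let $K$ be regular with no pole at $\zeta_0$, and let $\delta>0$. There is a regular $K'$ that vanishes to order at least two at $\zeta_0$, and whose response $T'_g$ satisfies $\sup_g\|T'_g-T_g\|_2<\delta$.
\end{lemma}

\begin{proof}
Put $H_0=K(\zeta_0)G(\zeta_0)$. Regularity makes $I-gH_0$ invertible for $g\in\G$. Hence
\[
\mathcal B=\{x\in\mathbb C:\ \det(I-g(1-x)H_0)=0\text{ for some }g\in\G\}
\]
contains neither $0$ nor $1$. It is a finite union of compact segments on rays from $1$, so its complement is open and connected. Choose a complex polynomial $\Pi$ with $\Pi(0)=0$, $\Pi(1)=1$ and $\Pi([0,1])\cap\mathcal B=\emptyset$.

For $0<\alpha<1/2$, the functions $p_j=1/(1+jq^\alpha)$ belong to $\mathcal A$. They equal $1$ at $\zeta_0$. As $j\to\infty$, they tend to $0$ uniformly outside any neighborhood of $\{\zeta_0,\bar\zeta_0\}$. Their values lie in the compact lens
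\[
\Lambda_\alpha=\{0,1\}\cup\{1/(1+x):|\arg x|\le\alpha\pi\},
\]
which shrinks to $[0,1]$ as $\alpha\to0$. Fix $\alpha$ with $\Pi(\Lambda_\alpha)\cap\mathcal B=\emptyset$.

Choose a real matrix polynomial $\tilde F(x,\zeta)$ with $\tilde F(0,\zeta)=0$ and $\tilde F(x,\zeta_0)=-\Pi(x)K(\zeta_0)$. For $x\in\Lambda_\alpha$ and $g\in\G$, the matrix
\[
I-\tilde F(x,\zeta_0)N_g(\zeta_0)=\big(I-g(1-\Pi(x))H_0\big)(I-gH_0)^{-1}
\]
is invertible. By compactness, $I-\tilde F(x,\zeta)N_g(\zeta)$ has a uniformly bounded inverse for $\zeta$ near $\zeta_0$. By conjugation, the same holds near $\bar\zeta_0$.

Set $F_j(\zeta)=\tilde F(p_j(\zeta),\zeta)$. These functions are uniformly bounded, and tend to zero uniformly away from the two points. So $\|F_j\|_2\to0$, and $(I-F_jN_g)^{-1}$ is bounded on the closed disc, uniformly in $g$ and in large $j$. The change of $T_g$ in \eqref{update} is therefore $O(\|F_j\|_2)$ in $L^2$. Fix $j$ so that it is less than $\delta/2$.

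We have $F_j(\zeta_0)=-K(\zeta_0)$. Approximate $F_j$ uniformly by a real polynomial. Next add a term $\zeta^k(A_1+A_2\zeta)/k$, with real matrices $A_1,A_2$ bounded in $k$, so that the derivative at $\zeta_0$ is within $O(1/k)$ of that of $-K$. This term is uniformly $O(1/k)$. Finally, remove the small remaining errors in value and derivative with a small real cubic. The resulting polynomial $F$ is as close to $F_j$ as we wish, and $K'=K+F$ has the required properties.
\end{proof}

\subsection*{Building an oscillator that responds to the gain}

The damping is supplied by a Cauchy transform. The idea comes from the Friedrichs model \cite{Fr}, in which a mode coupled to a continuum decays at a rate set by the density of that continuum at the mode's frequency.

\begin{lemma}\label{osc}
Let $K$ be regular and vanish to order at least two at $\zeta_0$. Let $\xi_0\in\mathbb C^m$ satisfy $G(\zeta_0)\xi_0\ne0$, and let $x_g$ be the column vector $(gG(\zeta_0)\xi_0,\ \xi_0)$. Let $f$ be a real polynomial that is positive on $\G$. For small $\epsilon>0$ there are regular strategies $K^\epsilon$ such that, uniformly on $\G$ as $\epsilon\to0$,
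\[
\Sigma_{K^\epsilon}(g)\to\Sigma_K(g)+f(g)\Re(x_gx_g^*),\qquad \|T^\epsilon_g-T_g\|_1\to0 .
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Choose real vector polynomials $\xi,y$ with $\xi(\zeta_0)=\xi_0$ and $y^\top G\xi=1+O((\zeta-\zeta_0)^2)$. Put $t_g=y^\top N_g\xi$. Since $K$ has a double zero, $t_g-g$ vanishes to second order at $\zeta_0$ and $\bar\zeta_0$, uniformly in $g$. Hence, on the closed disc,
\begin{equation}\label{flat}
|t_g-g|\le C\min(1,|q|^2).
\end{equation}
Because $K(\zeta_0)=0$, we have $X_g(\zeta_0)\xi_0=x_g$, and $Y_g(\zeta_0)$ is the open-loop response. So the number $n_0=|y(\zeta_0)^\top Y_g(\zeta_0)|^2$ does not depend on $g$. It is positive because $R\succ0$.

Choose a smooth, compactly supported $\theta\ge0$ on $\mathbb R$ with
\[
\theta(g)=\frac{n_0}{2f(g)\sin\omega_0}\quad(g\in\G),
\qquad\text{and put}\qquad
\gamma(\nu)=\frac1\pi\int\frac{\theta(x)}{x-\nu}\,dx .
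\]
By the Sokhotski--Plemelj formula, $\gamma$ extends to a bounded, uniformly continuous function on the closed upper half-plane, with $\Im\gamma=\theta$ on $\mathbb R$. Define
\[
\nu(\zeta)=\frac{2\cos\omega_0-\zeta-\zeta^{-1}}{\epsilon}=-\frac{q(\zeta)}{\epsilon\zeta}.
\]
This maps the upper half of the disc into the upper half-plane. On the open disc it omits the real segment with endpoints $(2\cos\omega_0\pm2)/\epsilon$. For small $\epsilon$, the interior of that segment contains the support of $\theta$, so $\gamma\circ\nu\in\mathcal A$. Choose a real polynomial $\Gamma_\epsilon$ that is within $\epsilon$ of $\gamma\circ\nu$ on the closed disc, and set
\[
\psi=\nu+\epsilon\Gamma_\epsilon,\qquad K^\epsilon=K+\frac{\xi y^\top}{\psi},\qquad \varphi_g=\frac1{\psi-t_g}.
\]
The function $1/\psi$ is real rational and vanishes at $0$, so $K^\epsilon$ is a strategy. Equation~\eqref{update} becomes
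\begin{equation}\label{rankone}
T_g^\epsilon=T_g+\varphi_g\,(X_g\xi)(y^\top Y_g),\qquad
X_g^\epsilon=X_g+\varphi_g\,(X_g\xi)(y^\top N_g).
\end{equation}

\emph{Stability.} By conjugation it suffices to consider the closed upper half-disc. Write $\nu=g+\epsilon\tau$, so that $\Im\tau\ge0$. Since $|q|\le\epsilon|\nu|$, equation \eqref{flat} gives
\[
\frac{\psi-t_g}{\epsilon}=\tau+\gamma(g+\epsilon\tau)+O(\epsilon)+O\big(\min(\epsilon^{-1},\epsilon|\nu|^2)\big).
\]
The minimum is at most $|\nu|\le g_++\epsilon|\tau|$. So the right side is always $\tau+O(1+\epsilon|\tau|)$. On bounded sets of $\tau$ it converges to $\tau+\gamma(g)$, uniformly in $\tau$ and $g$. The imaginary part of this limit is at least $\min_\G\theta>0$. Together these facts give, for small $\epsilon$,
\begin{equation}\label{dom}
|\varphi_g|\le\frac{C}{\epsilon(1+|\tau|)} .
\end{equation}
Thus $\psi-t_g$ never vanishes, $\varphi_g$ is finite and jointly continuous, and $K^\epsilon$ is regular.

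\emph{Covariance.} Let $\zeta=e^{i\omega}$ with $0\le\omega\le\pi$. Then $\tau$ is real. Outside any fixed neighborhood of $\omega_0$, \eqref{dom} gives $\varphi_g=O(\epsilon)$. Inside a small neighborhood, substitute $d\omega=\epsilon^2d\tau/(2\sin\omega)$. Then \eqref{dom} gives $\|\varphi_g\|_1=O(\epsilon\ln(1/\epsilon))$. It also provides an integrable majorant for the limit
\[
\frac1{2\pi}\int_0^\pi|\varphi_g|^2d\omega\ \longrightarrow\
\frac1{4\pi\sin\omega_0}\int_{\mathbb R}\frac{d\tau}{|\tau+\gamma(g)|^2}
=\frac1{4\theta(g)\sin\omega_0}=\frac{f(g)}{2n_0}.
\]
The convergence is uniform in $g$, and the mass concentrates at $\omega_0$. An equal mass concentrates at $-\omega_0$.

Now expand $\langle T^\epsilon_g(T_g^{\epsilon})^*\rangle$ using \eqref{rankone}. The cross terms vanish in the limit, because $T_g$ is bounded and $\|\varphi_g\|_1\to0$. The quadratic term tends to $f(g)\Re(x_gx_g^*)$.
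\end{proof}

\subsection*{Assembling a prescribed profile}

\begin{proof}[Proof of Theorem~\ref{shape}]
Call a continuous function $\Delta(g)\succeq0$ a \emph{surplus} if it satisfies \eqref{cons} with $Q$ replaced by $0$.

\emph{Decomposing a surplus.} Put $Z_g=\diag(gI_n,I_m)$. For every $g$, the matrix $\tilde\Delta(g)=Z_g^{-1}\Delta(g)Z_g^{-1}$ satisfies the same equation
\[
\tilde\Delta_s=[D\ \ E]\,\tilde\Delta\,[D\ \ E]^\top .
\]
We split such a matrix into pure oscillations, following Rantzer \cite{Ran}. Write $\tilde\Delta=VV^\top$, where $V$ has row blocks $V_s,V_a$. The matrices $V_s$ and $DV_s+EV_a$ have the same row Gram matrix, so $DV_s+EV_a=V_s\Theta$ for some orthogonal $\Theta$. Applying $V$ to a complex orthonormal eigenbasis of $\Theta$ expresses $\tilde\Delta$ as a sum of terms $\Re(xx^*)$. In each term $x=(x_s,x_a)$ satisfies
\[
(I-\zeta_0D)x_s=\zeta_0Ex_a\qquad\text{for some }|\zeta_0|=1 .
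\]
Call such a vector a \emph{mode}.

By Bernstein approximation, $\tilde\Delta(g)$ is uniformly close to a finite sum $\sum_jf_j(g)\tilde\Delta(g_j)$, with polynomials $f_j$ that we may take to be positive on $\G$. Hence $\Delta(g)$ is uniformly close to a finite sum of terms $f(g)Z_g\Re(xx^*)Z_g$, in which $x$ is a mode that does not depend on $g$.

\emph{Adding a surplus approximately.} By controllability, $[I-\zeta D\ \ {-\zeta E}]$ has full row rank on the circle, so its kernel varies continuously. We can therefore perturb a mode slightly so that $\zeta_0$ is nonreal, $I-\zeta_0D$ is invertible, $\zeta_0$ is not a pole of the current strategy, and $x_s\neq0$. After conjugating if necessary, $\Im\zeta_0>0$. Lemmas~\ref{notch} and~\ref{osc}, with $\xi_0=x_a$, then add the corresponding term to the profile with arbitrarily small error.

Treat the terms one at a time. From any regular $K$, this produces a regular $K'$ for which $\Sigma_{K'}-\Sigma_K-\Delta$ and $\|T'_g-T_g\|_1$ are uniformly as small as we wish. Since $T_g$ is bounded,
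\[
\|T'_g-T_g\|_2^2=\Tr(\Sigma_{K'}-\Sigma_K)-2\Re\Tr\big\langle(T'_g-T_g)T_g^*\big\rangle
\]
is then as close as we wish to $\Tr\Delta(g)$.

\emph{Passing to the limit.} Suppose $K^k$ is regular and $\Delta_k=\Sigma-\Sigma_{K^k}\succ0$, as holds for $k=0$. Then $\Delta_k$ is a surplus, and it is uniformly positive definite on $\G$. Add $\frac34\Delta_k$ with a small enough error. This gives a regular $K^{k+1}$ with
\[
0\prec\Delta_{k+1}\preceq\tfrac12\Delta_k,\qquad
\|T_g^{k+1}-T_g^k\|_2^2\le\Tr\Delta_k(g).
\]
So $\Sigma_{K^k}\to\Sigma$ uniformly. For each $g$, the responses $T^k_g$ converge in $L^2$ to a power series $T_g^\infty$ with $\langle T_g^\infty (T_g^{\infty})^*\rangle=\Sigma(g)$.

It remains to check that one strategy produces all these limits. Fix any one gain. The series $K^k$ is the response of $a$ to $v$ multiplied by the inverse of the response of $o$ to $v$, and the latter has constant term $I$. Hence $K^k$ converges coefficientwise to a strategy $K$. By \eqref{loop}, at any gain each coefficient of the response is a polynomial in finitely many coefficients of the strategy. So the response of $K$ is $T_g^\infty$ for every $g\in\G$.
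\end{proof}

\subsection*{Locating the slack in a lossy strategy}

\begin{lemma}\label{slack}
\emph{(a)} Every finite $\Sigma_K(g)$ is consistent and satisfies $\Sigma_K(g)\succeq\diag(P,0)$.

\emph{(b)} If $\Sigma$ is consistent at $g_0$ and fully lossy, then some finite-order $K^0$ stabilizes a neighborhood of $g_0$ and has $\Sigma_{K^0}(g_0)\prec\Sigma$.

\emph{(c)} $J^*(g)$ is the infimum of $\ell$ over the fully lossy matrices that are consistent at $g$.
\end{lemma}

\begin{proof}
(a) Consistency follows from the dynamics. The error $s_t-\mathbb E[s_t\mid o_{\le t}]$ is uncorrelated with the estimate and with the action, and its covariance tends to $P$.

(b) Put $\hat\Sigma=\Sigma-\diag(P,0)\succ0$ and $L=\hat\Sigma_{as}\hat\Sigma_s^{-1}$. Put $\Omega=\hat\Sigma_a-L\hat\Sigma_sL^\top\succ0$. Let $W=DPD^\top+Q-P\succ0$ be the covariance of the Kalman update. Consistency reads
\[
\hat\Sigma_s=(D+g_0EL)\hat\Sigma_s(D+g_0EL)^\top+g_0^2E\Omega E^\top+W,
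\]
so $D+g_0EL$ is stable. Let $K^0$ apply $L$ to the steady-state Kalman estimate designed for $g_0$. By the separation principle it stabilizes $g_0$, and hence a neighborhood of $g_0$. At $g_0$, the covariance of its estimate solves the displayed equation without the $\Omega$ term. Thus $\Sigma-\Sigma_{K^0}(g_0)$ is the stationary covariance of $(x_t,Lx_t+u_t)$, where
\[
x_{t+1}=(D+g_0EL)x_t+g_0Eu_t
\]
and $u$ is white with covariance $\Omega$. This is positive definite by controllability.

(c) By (b) and Theorem~\ref{shape} with $\G=\{g\}$, every consistent fully lossy matrix is attained. Conversely, the last construction in (b), with any stabilizing $L$ and $\Omega=I$, gives a surplus $\Delta\succ0$ at $g$. If $\Sigma_K(g)$ is finite, then $\Sigma_K(g)+\epsilon\Delta$ is consistent and fully lossy. Conditional covariance is monotone in the joint covariance, so $\limsup_{\epsilon\downarrow0}\ell(\Sigma_K(g)+\epsilon\Delta)\le J_K(g)$.
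\end{proof}

\begin{proof}[Proof of Theorem~\ref{local}]
We use the fact that the real field with the exponential function is o-minimal \cite{Wil}. This has three standard consequences \cite{vdD}. Definable subsets of $\mathbb R$ are finite unions of points and intervals. Definable families of nonempty sets have definable selections. Definable functions of one variable are continuous and monotone on each piece of a finite partition into points and intervals.

Consider the pairs $(g,\Sigma)$ in which $\Sigma$ minimizes $\ell$ among the consistent fully lossy matrices. This set is definable. By Lemma~\ref{slack}, its projection consists of the gains at which some optimal strategy is fully lossy. So there is a selection $\Sigma^*(g)$ with $\ell(\Sigma^*(g))=J^*(g)$ that is defined and continuous near all but finitely many of these gains.

At a nonexceptional $g_0$, take $K^0$ from Lemma~\ref{slack}(b). By continuity, $\Sigma^*\succ\Sigma_{K^0}$ on a compact neighborhood of $g_0$. Apply Theorem~\ref{shape} there.
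\end{proof}

\subsection*{Solving single-input tasks at high prices}

\begin{lemma}\label{high}
Let $m=1$ and $M>1$. For large $c$ there is a continuous function $\Sigma^*$ on $\G$ such that $\Sigma^*(g)$ minimizes $\ell$ among the consistent positive definite matrices. Its smallest eigenvalue tends to infinity with $c$, uniformly on $\G$.
\end{lemma}

\begin{proof}
\emph{Reduction to one variable.} Put $\tilde a=ga$ and $\rho_0=C_a/g^2$. Regress $\tilde a$ on $s$, with coefficient $L$ and residual variance $\eta$. Consistent positive definite matrices then correspond to pairs $(L,\eta)$ with $\eta>0$ and $D+EL$ stable. Each is the equilibrium of the feedback $\tilde a=Ls$ with white noise of variance $\eta$ added. The information term in \eqref{loss} is $c\ln(\Sigma_{\tilde a}/\eta)$. We use the identity
\[
c\ln\Sigma_{\tilde a}=\min_{\rho>\rho_0}\Big\{(\rho-\rho_0)\Sigma_{\tilde a}+c\ln\frac c{\rho-\rho_0}-c\Big\},
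\]
which is the familiar optimization over a Gaussian action prior \cite{EK}.

Let $S_\rho$ and $L_\rho$ be the Riccati solution and the regulator gain for $(D,E)$ with penalties $C_s$ and $\rho$. Put $r_\rho=\rho+E^\top S_\rho E$. Completing the square gives
\[
\Tr(C_s\Sigma_s)+\rho\Sigma_{\tilde a}=\Tr(S_\rho Q)+r_\rho\big(\eta+(L-L_\rho)\Sigma_s(L-L_\rho)^\top\big).
\]
For fixed $\rho$, the best choice is therefore $L=L_\rho$ and $\eta=c/r_\rho$. It remains to minimize
\[
j(\rho)=\Tr(S_\rho Q)+c\ln\frac{r_\rho}{\rho-\rho_0}\qquad\text{over }\rho>\rho_0 .
\]

\emph{The minimizer is unique.} By the envelope theorem, the derivative of $\Tr(S_\rho Q)$ is the action variance $A(\rho)$ of the regulator without added noise. Since $M>1$, stabilizing gains are bounded away from zero. Hence $A(\rho)\ge L_\rho QL_\rho^\top\ge A_0$ for some $A_0>0$.

On the circle, put $p=G^*C_sG$. The return-difference identity is $r_\rho|1-L_\rho G|^2=\rho+p$, and
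\[
1-L_\rho G=\frac{\det(I-\zeta(D+EL_\rho))}{\det(I-\zeta D)}.
\]
Jensen's formula now gives $\ln r_\rho=2\ln M+\langle\ln(\rho+p)\rangle$. In particular, $r_\rho/\rho$ is nonincreasing. Differentiating shows that $j'(\rho)$ has the sign of $\Upsilon(\rho,g)-c$, where
\[
\Upsilon=\frac{\rho A(\rho)\,(1-\rho_0/\rho)}{\Xi},\qquad
\Xi=\Big\langle\frac{\rho_0+p}{\rho+p}\Big\rangle .
\]
As $\rho\to\infty$, the average $\Xi$ decreases to zero, uniformly in $g$.

The function $\rho A(\rho)$ is semialgebraic and tends to infinity. It is therefore strictly increasing beyond some $\rho_1>\max_\G\rho_0$. Thus $\Upsilon$ increases strictly to infinity for $\rho\ge\rho_1$. It is also continuous in $(\rho,g)$, and bounded uniformly in $g$ when $\rho$ is bounded. For large $c$, the equation $\Upsilon=c$ consequently has exactly one root $\rho^*(g)$. This root minimizes $j$, is continuous in $g$, and tends to infinity uniformly with $c$. It defines $\Sigma^*(g)$.

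\emph{The optimum is large.} At the root,
\[
\eta=\frac{\Upsilon}{r_\rho}\ge\frac{A_0(1-\rho_0/\rho)}{(r_\rho/\rho)\,\Xi}\ \longrightarrow\ \infty
\]
uniformly in $g$. The stabilizing gains $L$ form a bounded set, because for a controllable single-input pair $L$ is an affine function of the coefficients of the characteristic polynomial of $D+EL$. The last $n+1$ added noise terms contribute a matrix $\eta\,\mathcal W(L)$ to the covariance of $(s,\tilde a)$. By controllability, $\mathcal W(L)$ is positive definite for every $L$, and it is continuous in $L$. It is therefore uniformly positive definite over the stabilizing gains, which proves the claim.
\end{proof}

\subsection*{Reaching the stability limit}

\begin{proof}[Proof of Theorem~\ref{global}]
The stability arguments use the conformal-mapping method of \cite{Tan,KhT}. We include them because we allow eigenvalues on the circle and strategies of infinite order.

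Let $\chi=\det(I-\zeta D)$. By controllability, the entries of $\adj(I-\zeta D)E$ form a basis of the polynomials of degree less than $n$. So there is a real vector $y$ with $y^\top G=\zeta/\chi$. For $0<\mu<1$ and $g_1>0$, the map
\begin{equation}\label{jouk}
z\longmapsto g_1(\mu+\mu^{-1}-z-z^{-1})
\end{equation}
sends the unit disc conformally onto the Riemann sphere minus the segment $g_1[\mu+\mu^{-1}-2,\ \mu+\mu^{-1}+2]$. It sends $0$ to $\infty$ and $\mu$ to $0$. The endpoints of the segment have ratio $(1+\mu)^2/(1-\mu)^2$.

\emph{Suppose \eqref{margin} holds.} Take a disc about $0$ of radius slightly greater than one. Let $B$ be the finite Blaschke product of that disc whose zeros are those of $\chi$ there, normalized so that $\mu=B(0)>0$. It has real coefficients, and $\mu\to1/M$ as the radius decreases to one. We can therefore choose the radius and $g_1$ so that the segment contains $\G$. Put
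\[
z(\zeta)=\frac{\mu-B}{1-\mu B},\qquad
d(\zeta)=\frac{g_1(\mu^{-1}-z)(z-\mu)}{\chi},\qquad
K^0=\frac{z}{\zeta d}\,y^\top .
\]
On the larger disc, $|z|<1$ and the functions $z/\zeta$ and $d$ are analytic. Also $d(0)=-g_1\neq0$, so $K^0$ is a strategy. Multiply the last row of \eqref{loop} by $d$. All coefficients become analytic, and the determinant is
\[
\chi d-gz=-g_1\big[z^2-(\mu+\mu^{-1}-g/g_1)z+1\big].
\]
For $g\in\G$, both roots of this quadratic have modulus one, so the determinant has no zeros. Thus $K^0$ is regular.

For large $c$, Lemma~\ref{high} gives $\Sigma^*\succ\Sigma_{K^0}\succeq\diag(P,0)$ on $\G$. Hence $\Sigma^*$ is fully lossy, and $\ell(\Sigma^*(g))=J^*(g)$ by Lemma~\ref{slack}(c). Theorem~\ref{shape} provides one strategy with profile $\Sigma^*$.

\emph{Conversely, suppose $K$ has finite loss on all of $\G$.} Put $H=KG$. The responses of $a$ and of $y^\top s$ to the impulse $w_0=E$ are
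\[
\frac H{1-gH}\qquad\text{and}\qquad\frac{\zeta}{\chi\,(1-gH)} .
\]
Both have square-summable coefficients, so they are analytic in the open unit disc. Since $\chi$ has a zero there, $H\not\equiv0$. Thus $h=1/H$ is meromorphic, omits $\G$, and has a pole at $0$. It vanishes at the zeros of $\chi$ in the disc, to at least the same order.

Now choose $\mu$ and $g_1$ so that the segment equals $\G$. Then $h$ is the composition of \eqref{jouk} with an analytic self-map $z(\zeta)$ of the disc satisfying $z(0)=0$. The self-map $(\mu-z)/(1-\mu z)$ equals $\mu$ at $0$, and vanishes at the zeros of $\chi$ with multiplicity. Dividing by their Blaschke product and using the maximum principle gives $\mu\le1/M$.

If equality held, $z$ would be a finite Blaschke product. Then $g=h(1)$ would lie in $\G$, and the rational response $1/(h-g)$ would have a pole at $1$. This contradicts square-summability. So $\mu<1/M$, which is \eqref{margin}.
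\end{proof}

\subsection*{Lower bounds for scalar tasks}

Let $n=m=1$ and $D>1$, and absorb $g$ into $E$. Every finite equilibrium has $\Sigma_a>0$ and $\Sigma_{s|a}\ge P>0$. Write $\sigma=\Sigma_s$ and $q=Q/\sigma$, and let $\alpha$ be the correlation between consecutive states. The dynamics give
\[
E\Sigma_{sa}=(\alpha-D)\sigma,\qquad E^2\Sigma_a=(1+D^2-2D\alpha-q)\sigma .
\]
Hence $1-\alpha^2-q=E^2\det\Sigma/\sigma^2>0$, and
\begin{align}
\iota:=\frac{\Sigma_s}{\Sigma_{s|a}}-1&=\frac{(D-\alpha)^2}{1-\alpha^2-q},\label{iota}\\
\ell-c\ln D^2&=C_s\sigma+C_a\Sigma_a+c\ln\Big(1+\frac{(1-D\alpha)^2+(D^2-1)q}{D^2(1-\alpha^2-q)}\Big).\label{excess}
\end{align}
Define
\[
x=\frac{D^2-1}{E^2},\qquad F(x)=(C_s+C_ax)^{-1/2},\qquad
\Sigma^\infty=F\begin{pmatrix}1&-Ex/D\\-Ex/D&x\end{pmatrix}\succ0 .
\]

\begin{lemma}\label{asym}
Uniformly on compact subsets of $\{D>1,E>0\}$, as $c\to\infty$,
\[
J^*=c\ln D^2+2\sqrt{cQ}/F+o(\sqrt c).
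\]
If strategies have regret $o(\sqrt c)$ uniformly on such a set, then $\Sigma_K/\sqrt{cQ}\to\Sigma^\infty$ uniformly on it.
\end{lemma}

\begin{proof}
The choice $\alpha=1/D$, $\sigma=\sqrt{cQ}\,F$ defines a consistent matrix that is fully lossy for large $c$. Lemma~\ref{slack}(c) and \eqref{excess} give the upper bound on $J^*$.

Now take any equilibrium whose loss meets that upper bound. All terms on the right of \eqref{excess} are nonnegative, so the logarithm tends to zero. This forces $\alpha\to1/D$ and $q\to0$. The right side of \eqref{excess} is then at least
\[
(1-o(1))\big(\sigma/F^2+cQ/\sigma\big).
\]
The arithmetic--geometric mean inequality gives the matching lower bound. Near-equality in it forces $\sigma/\sqrt{cQ}\to F$, and the other entries follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gap}]
After absorbing $g$, the two worlds are $E=g_-$ and $E=g_+$. We may assume that the loss is finite in both, so $\Psi\ne0$. Eliminating the action gives
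\[
s_{t+1}=(D+\Phi+E\Psi)s_t-D\Phi s_{t-1}+w_t-\Phi w_{t-1}+E\Psi v_t .
\]
The response to $v$ is square-summable only if $|D\Phi|<1$, so $|\Phi|<1$. Correlating with $s_t$ at equilibrium gives
\[
-E\Psi=D-\alpha+\Phi(1-D\alpha-q).
\]
This lies between its values at $\Phi=1$ and $\Phi=-1$, which are
\[
(1+D)(1-\alpha)-q\qquad\text{and}\qquad(D-1)(1+\alpha)+q .
\]
By \eqref{iota}, the first value is at least $1-\alpha^2-q\ge(D-1)^2/\iota$. Equation~\eqref{iota} also gives $\iota\ge(D-\alpha)/(1+\alpha)$, so the second value is at least $(D-1)^2/\iota$ too. The two values sum to $2(D-\alpha)\le4\iota$. Therefore
\[
(D-1)^2/\iota\ \le\ -E\Psi\ \le\ 4\iota .
\]
Apply the lower bound at $g_-$ and the upper bound at $g_+$. This gives $\kappa\le4\iota_-\iota_+/(D-1)^2$, so $\iota\ge(D-1)\sqrt\kappa/2$ in at least one of the two worlds. Finally, $J_K\ge c\ln(1+\iota)$, while $J^*/c\to2\ln D$ by Lemma~\ref{asym}.
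\end{proof}

\begin{lemma}\label{curv}
If the profile of a strategy is bounded on $U$, then it satisfies \eqref{pde} in the sense of distributions on the interior of $U$.
\end{lemma}

\begin{proof}
Put $z=1/\zeta$ and $A=z-D-EK(\zeta)$. The responses of $(s,a)$ to $w$ and to $v$ are $x_1$ and $Kx_2$, where
\[
x_1=\frac1A\binom1K,\qquad x_2=\frac1A\binom E{z-D}=\phi\binom1K+\binom01,\qquad\phi=\frac EA .
\]
First regard $z$ and $K$ as complex constants, with $A\ne0$. Put $\partial=\partial_E-K\partial_D$ and $\bar\partial=\partial_E-\bar K\partial_D$. With $k=K-\bar K$, we have $\partial A=0$ and $\bar\partial A=-k$. Hence
\[
\mathcal L\Re(x_1x_1^*)=\partial\bar\partial\,|A|^{-2}=\frac{4(\Im K)^2}{|A|^4}\ge0 .
\]
Next, $\partial\phi=1/A$, $\bar\partial\phi=(A+Ek)/A^2$, $\partial\bar\partial\phi=k/A^2$ and $\partial_D\partial\phi=1/A^2$. Hence
\begin{align*}
\mathcal L\Re(x_2x_2^*)&=\partial\bar\partial\,|\phi|^2-2\Re\,\partial_D\partial\phi\\
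&=\frac{|A|^2+|A+Ek|^2+2\Re(Ek\bar A)-2\Re(A^2)}{|A|^4}
=\frac{4(\Im A+E\Im K)^2}{|A|^4}\ge0 .
\end{align*}

For each point of $U$, the responses are analytic in the open unit disc. So $K$, the ratio of the entries of $x_1$, is meromorphic there. Take a circle $|\zeta|=r<1$ that contains no pole of $K$. On it, $A\neq0$ for every point of $U$, because $1/A$ is analytic. Let $\Sigma^{(r)}$ be the average of
\[
Q\Re(x_1x_1^*)+R|K|^2\Re(x_2x_2^*)
\]
over this circle. It is smooth in $(D,E)$ and satisfies $\mathcal L\Sigma^{(r)}\ge0$. By Parseval's identity, $0\preceq\Sigma^{(r)}\preceq\Sigma_K$ and $\Sigma^{(r)}\to\Sigma_K$ as $r\uparrow1$. Dominated convergence carries the inequality to $\Sigma_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}]
Suppose the theorem fails. Then along some sequence $c\to\infty$ there are strategies whose regret is $o(\sqrt c)$ uniformly on $U$. Their profiles are bounded, and by Lemma~\ref{asym} the rescaled profiles converge uniformly to $\Sigma^\infty$. Lemma~\ref{curv} then implies $\mathcal L\Sigma^\infty\ge0$ inside $U$.

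To compute this quantity, write $F_1=xF'(x)$ and $F_2=x^2F''(x)$. Differentiation gives
\begin{align*}
E^2\,\partial_E^2\Sigma^\infty_s&=6F_1+4F_2,\\
E^2\,\partial_D\partial_E\Sigma^\infty_{sa}&=(1+D^{-2})(F+2F_1)+6F_1+4F_2,\\
E^2\,\partial_D^2\Sigma^\infty_a&=2(F+F_1)+\frac{4D^2}{D^2-1}(2F_1+F_2).
\end{align*}
With $\tau=C_ax/(C_s+C_ax)\in(0,1)$, we have $F_1=-\tau F/2$ and $F_2=3\tau^2F/4$. Therefore
\[
\mathcal L\Sigma^\infty=-\frac F{E^2}\Big[\frac{2(1-\tau)}{D^2}+\frac{\tau(4-3\tau)}{D^2-1}\Big]<0,
\]
which is a contradiction.
\end{proof}

\end{document}
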